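# Exact conditions on the tolerance sequence of a penalty-function-free line search SQP method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The non-monotone line search SQP method of Xue, Shen and Pu relaxes feasibility by means of a prescribed sequence $b_j\downarrow0$. Its analysis uses $\sum b_j=\infty$ and yields one KKT accumulation point. We determine exactly which sequences work. We assume $C^2$ data, consistent subproblems, bounded trial points and multipliers, bounded and uniformly positive definite Hessian approximations, and second-order corrections of at most the order of the step. Every such infinite run has a KKT accumulation point if and only if $\sum b_j^{1/2}=\infty$. Every such run has only KKT accumulation points if and only if, in addition, $\sum b_j^q<\infty$. Here $q=1-(2-2^{1-l})(1-2/\zeta_2)$, where $l\ge2$ is the memory length and $\zeta_2\in(2,3)$ is the switching exponent. The original harmonic sequence therefore never gives the second guarantee. The necessity proofs use specially chosen Hessian approximations, and the second condition can be dropped for $C^\infty$ data.

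*MSC:* 90C30; 65K10

*Keywords:* Non-monotonicity; Line search; SQP; Global convergence; Tolerance sequence

## 1. Introduction

This paper is about the nonlinear program

$$
(\mathrm P)\qquad \min f(x)\quad\text{s.t.}\quad c_i(x)=0,\ i\in\mathcal E,\qquad c_i(x)\le0,\ i\in\mathcal I, \tag{1}
$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are of class $C^2$.

Since the filter method of Fletcher and Leyffer [5], many sequential quadratic programming (SQP) methods have been globalized without a penalty function. Ulbrich and Ulbrich [11] also dispensed with the filter. When an iterate is much closer to feasibility than to stationarity, their trust region method lets the constraint violation grow up to the next term of a slowly decreasing sequence. Xue, Shen and Pu [15] carried this device over to line searches and inequality constraints. They take $b_j=b_0/(j+1)$ and use $\sum b_j=\infty$ to show that some accumulation point is a KKT point. Wächter and Biegler [12] obtain the same type of conclusion for line search filter methods. Later, Shen et al. [10] controlled the violation by a dynamically updated forcing sequence and weakened the constraint qualification.

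We ask which prescribed sequences make the method of [15] converge, and whether the choice decides if one or all accumulation points are KKT points. We know of no earlier necessary condition on such a sequence. For the memory length $l\ge2$ and the switching exponent $\zeta_2\in(2,3)$, put

$$
\theta=2/\zeta_2,\qquad \mu=(1-\theta)(1-2^{1-l}),\qquad q=\theta-\mu\in(1/3,1). \tag{2}
$$

Over all infinite runs that satisfy assumptions A1–A4 of Section 3, we prove the following.

- A KKT accumulation point is guaranteed exactly when $\sum b_j^{1/2}=\infty$.
- Convergence of $f(x_k)$ is guaranteed exactly when $\sum b_j^q<\infty$.
- All accumulation points are guaranteed to be KKT points exactly when both conditions hold.

Thus summable tolerances are allowed, and the condition $\sum b_j=\infty$ rules out the strongest guarantee. The second condition is unnecessary if $f,c\in C^{n+m}$, but no finite order of smoothness removes it in all dimensions. As in the global theory of [15], the Hessian approximations are arbitrary within fixed positive spectral bounds. Our counterexamples use this freedom, and we do not claim necessity for a particular update such as BFGS.

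As $\zeta_2\downarrow2$, the two conditions formally become the Robbins–Monro conditions [8] for the numbers $\sqrt{b_j}$. For their role in gradient methods with errors, see [3]. Here, however, the steps come from a line search, and one tolerance may serve for arbitrarily many iterations. The exponent $q$ arises from counting how many of these iterations can go uphill.

Some of our tools are known. An exact penalty function appears in the proofs only, as in the local analysis of [15]. The use of Sard's theorem is familiar from stochastic approximation [2]. Our second counterexample rests on a function of Whitney's type [14], obtained from Assouad's embedding as in Hajłasz [6]. Counterexamples in a similar spirit for nonsmooth subgradient methods are given in [4,7].

We write $a\lesssim b$ if $a\le Cb$ with $C$ independent of the iteration and of the counter $j$. Norms are Euclidean unless indicated.

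Section 2 recalls the algorithm. Section 3 proves that the conditions are sufficient, and Section 4 that they are necessary. Section 5 draws the consequences for the choice of parameters.

## 2. Algorithm

Let $h(x)=\sum_{i\in\mathcal E}|c_i(x)|+\sum_{i\in\mathcal I}\max\{0,c_i(x)\}$. We write $f_k,h_k,g_k,A_k$ for $f,h,\nabla f,\nabla c$ at $x_k$. Given a symmetric positive definite matrix $B_k$, the direction $d_k$ solves

$$
\min\ g_k^Td+\tfrac12d^TB_kd\quad\text{s.t.}\quad c_i(x_k)+\nabla c_i(x_k)^Td\ \begin{cases}=0,&i\in\mathcal E,\\ \le0,&i\in\mathcal I.\end{cases} \tag{3}
$$

As in [15], this subproblem is assumed to be consistent. Its multiplier $\lambda_k$ satisfies

$$
g_k+B_kd_k+A_k\lambda_k=0,\qquad \lambda_k^T(c(x_k)+A_k^Td_k)=0,\qquad \lambda_{k,i}\ge0\ \ (i\in\mathcal I). \tag{4}
$$

The second-order correction $\tilde d_k$ minimizes $g_k^T(d_k+d)+\frac12(d_k+d)^TB_k(d_k+d)$ subject to the constraints of (3) with $c_i(x_k)$ replaced by $c_i(x_k+d_k)$. Put

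$$
\Delta l_k=-g_k^Td_k,\qquad N_k=\|g_k+A_k\lambda_k\|=\|B_kd_k\|,\qquad \mathcal M_k=\max_{\max\{0,k-l+1\}\le i<k}h_i,
$$

with $\mathcal M_0=0$. The switching condition is

$$
\Delta l_k\ge\xi d_k^TB_kd_k\quad\text{and}\quad h_k\le\zeta_1\|d_k\|^{\zeta_2}. \tag{5}
$$

The two tests for a trial point $x$ with step size $\alpha$ are

$$
f(x)\le f_k-\sigma\alpha\Delta l_k, \tag{6}
$$

$$
h(x)\le(1-\eta\alpha)R_k. \tag{7}
$$

A *tolerance sequence* is any positive nonincreasing sequence $\{b_j\}_{j\ge0}$ that tends to zero.

**Algorithm A** ([15], with a general tolerance sequence). Fix $\sigma,\xi,\eta,\eta_1,\eta_2\in(0,\frac12)$, $t\in(0,1)$, $\zeta_1>0$, $\zeta_2\in(2,3)$ and an integer $l\ge2$. Choose $x_0$ and set $k=j_0=0$.

*Step 1.* Choose $B_k$ and solve (3). If $d_k=0$, stop at the KKT point $x_k$.

*Step 2.* If $h_k<\min\{\eta_1b_{j_k},\eta_2N_k\}$, set $T_k=\min\{b_{j_k},N_k\}$. Otherwise set $T_k=h_k$. If the first case occurs and $T_k\ge\mathcal M_k$, set $j_{k+1}=j_k+1$. Otherwise set $j_{k+1}=j_k$. Let $R_k=\max\{T_k,\mathcal M_k\}$.

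*Step 3.* Try $x_k+\alpha d_k$ for $\alpha=1,t,t^2,\dots$. Accept the first point that satisfies (7) and, if (5) holds, also (6). If the unit step is rejected, the point $x_k+d_k+\tilde d_k$ may be tried before backtracking. It is accepted, with step size $1$, if it satisfies both (6) and (7) for $\alpha=1$.

*Step 4.* Denote the accepted point and step size by $x_{k+1}$ and $\alpha_k$. Increase $k$ and go to Step 1.

**Remark 1.** The rule for accepting a correction is that of Steps 5.3.1–5.3.2 in [15]. Our results hold whether the correction is tried after every rejected unit step, only when (5) holds, or never.

We call iteration $k$ a *relaxation* if $j_{k+1}=j_k+1$. The *epoch* $E_j$ consists of the relaxation with $j_k=j$ and all later iterations before the next relaxation. The iterations before the first relaxation form $E_{-1}$, and we put $b_{-1}=R_0$. Let $H_k=\max\{h_k,\mathcal M_k\}$. Step 2 shows that

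$$
\begin{cases}R_k=\min\{b_{j_k},N_k\}\ge H_k\ \text{ and }\ h_k\le R_k/2&\text{at a relaxation},\\ R_k=H_k&\text{otherwise},\end{cases} \tag{8}
$$

and that

$$
R_k\ge\min\{\eta_1b_{j_k},\eta_2N_k\}>0. \tag{9}
$$

Every iteration with $H_k=0$ is a relaxation. By (7) and (8), $H_{k+1}\le R_k$. Hence $R_k$ is nonincreasing on $E_j$ and is at most $b_j$ there. If $k$ and $k+l$ lie in the same epoch, then

$$
R_{k+l}=\max_{1\le i\le l}h_{k+i}. \tag{10}
$$

## 3. Global convergence

An infinite run is called *admissible* if it satisfies the following assumptions for some $\delta,M>0$.

**A1** The iterates and trial points lie in a compact convex set $S$.

**A2** The functions $f$ and $c$ are of class $C^2$ on $S$.

**A3** For all $k$, $\delta I\preceq B_k\preceq MI$ and $\|\lambda_k\|_\infty\le M$.

**A4** Accepted corrections satisfy $\|\tilde d_k\|\le M\|d_k\|$.

**Remark 2.** A1–A3 are the assumptions of the global theory in [15]. A4 can be enforced by discarding long corrections, and it is not used before Lemma 4. By A3 and the optimality conditions of (3), if $x_k\to\bar x$ and $d_k\to0$ along a subsequence, then $\bar x$ is a KKT point.

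Throughout this section we consider an infinite run satisfying A1–A3. Taylor's theorem gives $C_0\ge1$ such that, for $\alpha\in[0,1]$,

$$
\begin{aligned}
h(x_k+\alpha d_k)&\le(1-\alpha)h_k+C_0\alpha^2\|d_k\|^2,\\
f(x_k+\alpha d_k)&\le f_k-\alpha\Delta l_k+C_0\alpha^2\|d_k\|^2.
\end{aligned} \tag{11}
$$

By (4),

$$
\Delta l_k=d_k^TB_kd_k-\lambda_k^Tc(x_k)\ge d_k^TB_kd_k-Mh_k. \tag{12}
$$

If (5) fails, then either $\zeta_1\|d_k\|^{\zeta_2}<h_k$ or, by (12), $(1-\xi)\delta\|d_k\|^2<Mh_k$. Since $h_k$ is bounded,

$$
\|d_k\|^2\lesssim h_k^\theta\qquad\text{whenever (5) fails}. \tag{13}
$$

The first lemma shows that a gap between $h_k$ and $R_k$ lengthens the step.

**Lemma 1.** *Let $\rho_k=\min\{1,R_k/\|d_k\|^2\}$ and $\gamma_k=1-h_k/R_k$. Then*

$$
\alpha_k\gtrsim\max\{\rho_k,\sqrt{\gamma_k\rho_k}\}.
$$

**Proof.** Since $\gamma_k\in[0,1]$ and $\eta<\frac12$, for $\alpha\in(0,1]$ we have

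$$
(1-\eta\alpha)R_k-(1-\alpha)h_k=R_k[(1-\eta)\alpha+(1-\alpha)\gamma_k]\ge\tfrac12R_k\max\{\alpha,\gamma_k\}.
$$

By (11), test (7) holds if $\alpha\le\rho_k/(2C_0)$ or $\alpha^2\le\gamma_k\rho_k/(2C_0)$. If (5) holds, then (6) holds for $\alpha\le(1-\sigma)\xi\delta/C_0$. Backtracking loses at most a factor $t$, and a corrected step has $\alpha_k=1$. □

**Lemma 2.** *$R_k\to0$, and hence $h_k\to0$.*

**Proof.** If there are infinitely many epochs, use $R_k\le b_j$ on $E_j$. Otherwise $R_k$ is eventually nonincreasing. If its limit were positive, Lemma 1 would give $\alpha_k\ge\underline\alpha>0$. Then (7) and (10) would give $R_{k+l}\le(1-\eta\underline\alpha)R_k$ for large $k$, a contradiction. □

**Theorem 1.** *Suppose A1–A3 hold and $\sum b_j^{1/2}=\infty$. Then $\liminf\|d_k\|=0$, and some accumulation point is a KKT point.*

**Proof.** Suppose $\|d_k\|\ge\epsilon>0$ for all large $k$. By (13) and Lemma 2, condition (5) eventually holds. Then $f_k-f_{k+1}\ge\sigma\xi\delta\epsilon^2\alpha_k$, so $\sum\alpha_k<\infty$.

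Since $N_k\ge\delta\epsilon$, Lemma 2 and (9) force $j_k\to\infty$. For large $j$, the relaxation that opens $E_j$ has $R_k=b_j$ and $\gamma_k\ge\frac12$ by (8). Lemma 1 gives $\alpha_k\gtrsim\sqrt{b_j}$ at that iteration. Hence $\sum\alpha_k=\infty$, a contradiction. Remark 2 completes the proof. □

To study the whole sequence, define

$$
\Phi_k=f_k+(M+1)h_k,\qquad D_k=\Delta l_k+(M+1)h_k.
$$

By (12), $D_k\ge\delta\|d_k\|^2+h_k$.

**Lemma 3.** *There are $a\in(0,1)$ and $K>0$ with the following property. Call $k$ exceptional if $\alpha_k\ge a$ and $D_k\le KR_k^\theta$. Then*

$$
\Phi_{k+1}-\Phi_k\le-\tfrac\sigma2\alpha_kD_k\qquad\text{if $k$ is not exceptional}. \tag{14}
$$

*Moreover, for every $k$,*

$$
\Phi_{k+1}-\Phi_k\lesssim R_k^\theta,\qquad f_{k+1}-f_k\lesssim D_k. \tag{15}
$$

**Proof.** If the accepted point satisfies (6), then

$$
f_{k+1}-f_k\le-\sigma\alpha_kD_k+(M+1)h_k.
$$

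Otherwise the step is uncorrected and (5) fails. By (11), the same inequality then holds with the additional term $C_0\|d_k\|^2$. Both cases give $f_{k+1}-f_k\lesssim D_k$. Using (13) and $h_k,h_{k+1}\le R_k\lesssim R_k^\theta$, we also obtain a constant $C_1$ with

$$
\Phi_{k+1}-\Phi_k\le-\sigma\alpha_kD_k+C_1R_k^\theta. \tag{16}
$$

This proves (15).

Choose $a\in(0,1)$ with $(M+2)C_0a\le\delta/2$, and let $K=2C_1/(\sigma a)$. If $\alpha_k<a$, the step is uncorrected and (11) gives

$$
\Phi_{k+1}-\Phi_k\le-\alpha_kD_k+(M+2)C_0\alpha_k^2\|d_k\|^2\le-\tfrac12\alpha_kD_k.
$$

If $\alpha_k\ge a$ and $D_k>KR_k^\theta$, then (14) follows from (16). □

**Lemma 4.** *Under A1–A4, $D_{k+1}\lesssim D_k+R_k$.*

**Proof.** Let $L(x)=f(x)+\lambda_k^Tc(x)$. Its Hessian is bounded on $S$ uniformly in $k$, and $\nabla L(x_k)=-B_kd_k$. By A4, $\|x_{k+1}-x_k\|\lesssim\|d_k\|$. Therefore

$$
\|\nabla L(x_{k+1})\|\lesssim\|d_k\|,\qquad |L(x_{k+1})-L(x_k)|\lesssim\|d_k\|^2.
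$$

By (12), $-\lambda_k^Tc(x_k)\le D_k$. Together with (15), this gives

$$
-\lambda_k^Tc(x_{k+1})=(f_{k+1}-f_k)-\lambda_k^Tc(x_k)+L(x_k)-L(x_{k+1})\lesssim D_k.
$$

Since $d_{k+1}$ is feasible for its subproblem, $\lambda_k^T(c(x_{k+1})+A_{k+1}^Td_{k+1})\le0$. Hence

$$
\Delta l_{k+1}\le-\nabla L(x_{k+1})^Td_{k+1}-\lambda_k^Tc(x_{k+1})\lesssim\sqrt{D_kD_{k+1}}+D_k.
$$

Adding $(M+1)h_{k+1}\le(M+1)R_k$ and applying Young's inequality proves the claim. □

The next lemma is the source of the exponent $q$. An exceptional step opens a gap below $R_k$, and the gap cannot close completely before the old values leave the memory.

**Lemma 5.** *Under A1–A4, if $k$ is exceptional and $k+l$ lies in the same epoch, then*

$$
R_k^\theta\lesssim R_k^q-R_{k+l}^q.
$$

**Proof.** Write $R=R_k$ and $\rho=R^{1-\theta}$, and note that $\rho\lesssim1$. Repeated use of Lemma 4 gives $\|d_{k+i}\|^2\lesssim R^\theta$ for $0\le i<l$. Put $e_i=1-h_{k+i+1}/R\le1$. By (7) and $R_{k+i}\le R$, we have $e_i\ge\eta\alpha_{k+i}$. We claim that

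$$
e_i\gtrsim\rho^{1-2^{-i}},\qquad 0\le i<l. \tag{17}
$$

For $i=0$ we have $e_0\ge\eta a$. Let $i\ge1$ and assume (17) for $i-1$.

*Case 1:* $R_{k+i}\le(1-e_{i-1}/2)R$. Since $h_{k+i+1}\le R_{k+i}$, we get $e_i\ge e_{i-1}/2$. This implies (17) because $\rho\lesssim1$.

*Case 2:* $R_{k+i}>(1-e_{i-1}/2)R$. Then $R_{k+i}\ge R/2$, so $\rho_{k+i}\gtrsim\rho$. Also $R_{k+i}-h_{k+i}\ge e_{i-1}R/2$, so $\gamma_{k+i}\ge e_{i-1}/2$. Lemma 1 gives $e_i\gtrsim\sqrt{e_{i-1}\rho}\gtrsim\rho^{1-2^{-i}}$.

By (10) and (17), $1-R_{k+l}/R=\min_ie_i\gtrsim R^\mu$. The concavity of $s\mapsto s^q$ now yields

$$
R^q-R_{k+l}^q\ge qR^q(1-R_{k+l}/R)\gtrsim R^{q+\mu}=R^\theta.\qquad\square
$$

**Theorem 2.** *Suppose A1–A4 hold. Then $\{f_k\}$ converges in each of the following cases:*

(i) *$\sum b_j^q<\infty$;*

(ii) *the set of values of $f$ at KKT points has empty interior, which is true if $f,c\in C^{n+m}(\mathbb R^n)$.*

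**Proof.** By Lemma 2, it suffices to show that the bounded sequence $\{\Phi_k\}$ converges.

(i) Consider the indices $k\in E_j$ with $k+l\in E_j$. The terms $R_k^q-R_{k+l}^q$ are nonnegative, and their sum is at most $lb_j^q$ by telescoping. At most $l$ other indices belong to $E_j$, and each has $R_k^\theta\le b_j^\theta\lesssim b_j^q$. By Lemmas 3 and 5,

$$
\sum_k\max\{0,\Phi_{k+1}-\Phi_k\}\lesssim\sum_{k\text{ exceptional}}R_k^\theta\lesssim\sum_{j\ge-1}b_j^q<\infty.
$$

Hence $\Phi_k$ converges.

(ii) Suppose $\liminf\Phi_k<v<\limsup\Phi_k$. Then $\Phi_k\le v<\Phi_{k+1}$ for infinitely many $k$. These indices are exceptional, so $d_k\to0$ along them, and $\Phi_k\to v$ along them by (15). By Remark 2, $v$ is the value of $f$ at a KKT point. This holds for an interval of values $v$, a contradiction.

Finally, a KKT point with active set $\mathcal J$, together with its multiplier, is a critical point of $(x,\lambda_{\mathcal J})\mapsto f(x)+\lambda_{\mathcal J}^Tc_{\mathcal J}(x)$ with critical value $f(x)$. By Sard's theorem [9], the critical values of a real $C^N$ function on $\mathbb R^N$ form a null set. There are finitely many sets $\mathcal J$, which proves the last assertion. □

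**Theorem 3.** *Suppose A1–A4 hold, $\sum b_j^{1/2}=\infty$ and $\{f_k\}$ converges. Then every accumulation point is a KKT point.*

**Proof.** Let $\bar x$ be an accumulation point that is not a KKT point. By Remark 2, there are $r,\epsilon>0$ such that $\|d_k\|\ge\epsilon$ for all large $k$ with $\|x_k-\bar x\|\le2r$. Since $R_k\to0$, these indices are eventually not exceptional. For them, (14) and A4 give

$$
\Phi_k-\Phi_{k+1}\gtrsim\alpha_k\|d_k\|^2\gtrsim\epsilon\|x_{k+1}-x_k\|.
$$

The iterates enter the ball of radius $r$ about $\bar x$ infinitely often. By Theorem 1, they also leave the ball of radius $2r$ infinitely often. Each passage from the smaller ball to the first exit from the larger one lowers $\Phi_k$ by at least a fixed positive amount. This contradicts the convergence of $\Phi_k$. □

## 4. Necessity of the conditions

Both counterexamples have the form

$$
\min F(X)\quad\text{s.t.}\quad c(x)=y+z_1^2-z_2^2=0,\qquad x=(X,y,z_1,z_2). \tag{18}
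$$

The constraint gradient never vanishes. A feasible point is a KKT point exactly when $\nabla F(X)=0$. Write $G_k=\nabla F(X_k)$. We first describe directions that matrices satisfying A3 can produce.

**Lemma 6.** *For every $\Lambda\ge1$ there is $C_\Lambda\ge1$ with the following property. Suppose $G_k\ne0$ and $|z_1|,|z_2|\le1$ at $x_k$. Let a vector $p$ and a number $\kappa\in[-1,1]$ satisfy*

$$
-G_k^Tp\ge\|G_k\|^2/\Lambda,\qquad \|p\|+h_k+3\sqrt{|\kappa|}\le\Lambda\|G_k\|. \tag{19}
$$

*Then there is $B_k$ with $C_\Lambda^{-1}I\preceq B_k\preceq C_\Lambda I$ for which $\lambda_k=0$, the $X$-component of $d_k$ is $p$, and*

$$
\|d_k\|\le\|p\|+h_k+3\sqrt{|\kappa|},\qquad \|\tilde d_k\|\le C_\Lambda|\kappa|, \tag{20}
$$

$$
c(x_k+\alpha d_k)=(1-\alpha)c(x_k)+\alpha^2\kappa. \tag{21}
$$

*Moreover, $|z_1|,|z_2|\le1$ at $x_k+\alpha d_k$ for $0\le\alpha\le1$.*

**Proof.** Define $d$ with $X$-component $p$ as follows. Let $i=1$ if $\kappa\ge0$ and $i=2$ otherwise. Put $d_{z_i}=\pm\sqrt{|\kappa|}$ with $z_id_{z_i}\le0$, and set the other $z$-component to zero. Put $d_y=-c(x_k)-2z_1d_{z_1}+2z_2d_{z_2}$. Then $d$ satisfies the linearized constraint, (21), the first bound in (20) and the assertion on $z$.

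Let

$$
B_k=I-\frac{dd^T}{\|d\|^2}+\frac{g_kg_k^T}{-g_k^Td}.
$$

This matrix is positive definite and $B_kd=-g_k$, so $d_k=d$ and $\lambda_k=0$. It depends continuously on $(g_k,d)/\|g_k\|$. By (19), this pair lies in the compact set of all $(g',d')$ with $\|g'\|=1$, $\|d'\|\le\Lambda$ and $-g'^Td'\ge1/\Lambda$. This gives $C_\Lambda$.

Since $g_k+B_kd_k=0$, the correction minimizes $e^TB_ke$ subject to $\nabla c(x_k)^Te=-\kappa$. Comparison with the feasible vector whose only nonzero component is $e_y=-\kappa$ gives $\|\tilde d_k\|\le C_\Lambda|\kappa|$. □

We call $(p,\kappa)$ a *move*. Every move has $N_k=\|G_k\|$, so $R_k$ and $j_{k+1}$ are known before the move is chosen. Also $\Delta l_k>0$, so a corrected point is rejected unless it lowers $F$.

In both examples, $F$ is $\frac12u^2$ plus terms independent of a coordinate $u$ of $X$. We use two elementary kinds of move.

- A *flat move* has $\kappa=0$ and $F(X_k+p)-F(X_k)\le\frac12G_k^Tp$. Its unit step is accepted and gives $h_{k+1}=0$. An example is a *contraction*, whose only effect on $X$ is to replace $u$ by $u'$ with $0<u'/u\le\frac12$.
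- An *overshooting move* has $p_u=-3u$ and no other nonzero component of $p$. Its unit step raises $F$ by $\frac32u^2$. Any step size $\alpha\le\frac16$ satisfies (6) and multiplies $u$ by a factor in $[\frac12,1)$.

**Theorem 4.** *If $\sum b_j^{1/2}<\infty$, then problem (18) with $X=u\in\mathbb R$ and $F=\frac12u^2$ has an admissible run that converges to a feasible point which is not a KKT point.*

**Proof.** Let $\bar C$ be the constant of Lemma 6 for $\Lambda=7$. Choose $J$ such that

$$
\frac{l\sqrt{2\bar C}}{t(1-\sqrt t)}\sum_{j\ge J}\sqrt{b_j}\le\min\{\tfrac16,1-t\}. \tag{22}
$$

Start at $(2^{J+1},0,0,0)$ and make $J$ contractions that halve $u$. Each is a relaxation, so $u_J=2$, $j_J=J$ and $H_J=0$. All iterations $k\ge J$ belong to epochs $E_j$ with $j\ge J$.

Let $k\ge J$ and suppose $1\le u_k\le2$. Let $\alpha$ be the power of $t$ with

$$
\sqrt{2\bar CR_k}\le\alpha<t^{-1}\sqrt{2\bar CR_k}.
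$$

By (22), $\alpha\le\min\{\frac16,1-t\}$ and $h_k\le1$. Make the overshooting move with

$$
|\kappa|=\frac{tR_k+(1-\alpha)h_k}{\alpha^2}\le\frac1{\bar C},\qquad \kappa\,c(x_k)\le0.
$$

It satisfies (19) with $\Lambda=7$. By (21), for $\alpha/t\le\alpha'\le1$,

$$
h(x_k+\alpha'd_k)\ge t^{-2}\alpha^2|\kappa|-(1-\alpha)h_k\ge R_k/t,
$$

so these step sizes are rejected. Since $\|\tilde d_k\|\le1$, the corrected point has $|u|\ge2u_k-1\ge u_k$ and is rejected too. At step size $\alpha$ the violation equals $tR_k\le(1-\eta\alpha)R_k$. Hence $\alpha_k=\alpha$ and $h_{k+1}=tR_k$.

By (10), $R_k$ shrinks by at least the factor $t$ over every $l$ iterations of an epoch. The sum of $\sqrt{R_i}$ over the constructed part of $E_j$ is therefore at most $l\sqrt{b_j}/(1-\sqrt t)$. By (22), $\sum_{i=J}^k\alpha_i\le\frac16$. Thus

$$
2\ge u_{k+1}\ge2-6\sum_{i=J}^k\alpha_i\ge1,
$$

and the construction continues indefinitely. The directions are bounded and $\sum\alpha_k<\infty$. So the run is admissible and converges to a feasible point with $u\ge1$. □

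The second example needs a function that can be climbed by short steps through nearly stationary points. We use two published results.

*Assouad's theorem* [1]. If $(Z,\operatorname{dist})$ is a doubling metric space and $r>1$, then there are $n'$, $C$ and $\Gamma:Z\to\mathbb R^{n'}$ such that
$$C^{-1}\operatorname{dist}(\tau,\tau')\le\|\Gamma(\tau)-\Gamma(\tau')\|^r\le\operatorname{dist}(\tau,\tau').$$

*Whitney's extension theorem* [13], in a special case. Let $E\subset\mathbb R^{n'}$ be compact, let $r$ be a positive integer, and let $W:E\to\mathbb R$ satisfy $|W(w)-W(w')|=o(\|w-w'\|^r)$ uniformly as $\|w-w'\|\to0$. Then $W$ has a $C^r$ extension to $\mathbb R^{n'}$ whose derivatives of orders $1,\dots,r$ vanish on $E$.

**Lemma 7.** *Let $r\ge2$ be an integer. Let $\pi_i\in(0,1]$ be nonincreasing, with $\pi_i\to0$ and $\sum\pi_i^2=\infty$. Then there are $n'$, a function $W\in C^r(\mathbb R^{n'})$, a compact set $Y$ and critical points $w^0,w^{1/2},w^1\in Y$ with $W(w^\tau)=\tau$ such that the following holds. For every $\chi>0$ and every $i_0$, there is a chain $\{w_i\}_{i\ge i_0}\subset Y$ with $w_{i_0}=w^0$, $w_i=w^1$ for large $i$, and*

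$$
\|w_{i+1}-w_i\|\le\pi_i,\qquad \|\nabla W(w_i)\|\le\chi\pi_i.
$$

**Proof.** For $\nu\ge0$ let $P_\nu=\{i:2^{-\nu-1}<\pi_i\le2^{-\nu}\}$. Then $\sum|P_\nu|4^{-\nu}=\infty$. Split the indices $\nu$ into consecutive finite blocks $I_1,I_2,\dots$, each contributing at least $1$ to this sum. For $\nu\in I_j$ put

$$
\omega_\nu=1/j,\qquad \varrho_\nu=2^{-\nu/(r-1)},\qquad \tau_\nu=\omega_\nu\varrho_\nu^r.
$$

Then $\tau_\nu$ decreases, $\sum\tau_\nu<\infty$ and $\sum\omega_\nu|P_\nu|4^{-\nu}=\infty$. Define

$$
\epsilon_j=4^{-j}\min_{\nu\in I_j}\tau_\nu,\qquad \psi(\tau)=\sum_{j\ge1}\min\{\tau,\sqrt{\epsilon_j\tau}\}\quad(0\le\tau\le1).
$$

The function $\psi$ is continuous, increasing and concave, with $\psi(0)=0$ and $\psi(\tau/4)\le\psi(\tau)/2$. Hence $\psi(|\tau-\tau'|)$ is a doubling metric on $[0,1]$. Also $\psi(\tau)/\tau\to\infty$ as $\tau\to0$. If $\nu\in I_j$, the first $j-1$ terms of $\psi(\tau_\nu)$ are at most $\tau_\nu$ each, and the remaining terms sum to at most $\tau_\nu$. Therefore

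$$
\psi(\tau_\nu)\le j\tau_\nu=\varrho_\nu^r. \tag{23}
$$

Let $\Gamma$ be given by Assouad's theorem for this metric. Put $E=\Gamma([0,1])$ and $W(\Gamma(\tau))=\tau$. Since $\tau/\psi(\tau)\to0$, Whitney's theorem extends $W$ to a $C^r$ function. Taylor's theorem then gives, uniformly near $E$,

$$
\|\nabla W(w)\|=o(\operatorname{dist}(w,E)^{r-1}). \tag{24}
$$

Let $Y$ be the convex hull of $E$, and let $w^\tau=\Gamma(\tau)$.

By (23), the chord from $\Gamma(\tau)$ to $\Gamma(\min\{1,\tau+\tau_\nu\})$ has length at most $\varrho_\nu$. By (24), $\|\nabla W\|\le\chi2^{-\nu-1}$ on all such chords once $\nu$ is large. Since $\varrho_\nu\ge2^{-\nu}$, each chord can be traversed in at most $2^{\nu+2}\varrho_\nu$ steps of length at most $2^{-\nu-1}$.

The chain waits at $w^0$ until a group $P_\nu$ with sufficiently large $\nu$ begins. In this and every later group, it traverses $\lfloor|P_\nu|/(2^{\nu+2}\varrho_\nu)\rfloor$ successive chords and then waits on $E$. Unless $w^1$ is reached, the group increases $\tau$ by at least

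$$
\Big(\frac{|P_\nu|}{2^{\nu+2}\varrho_\nu}-1\Big)\tau_\nu=\tfrac14\omega_\nu|P_\nu|4^{-\nu}-\tau_\nu.
$$

These numbers have infinite sum. So the chain reaches $w^1$, where it stays. □

**Theorem 5.** *Suppose $\sum b_j^q=\infty$, and let $r\ge2$ be an integer. Then some problem (18) with $F\in C^r$ has an admissible run for which $\{f_k\}$ does not converge and some accumulation point is not a KKT point.*

**Proof.** The run will alternate between slow ascents, which attain the rate in Lemma 5, and descents through a fixed nonstationary value of $X$.

*(1) The problem.* Put

$$
\varepsilon=2^{-3l},\qquad \beta=1-\frac{\eta_1}{1-\eta}\in(0,1),\qquad s_j=\frac18\Big(\frac{\eta_1b_j}{\zeta_1}\Big)^{1/\zeta_2},\qquad n_j=\lfloor\beta b_j^{-\mu}\rfloor.
$$

Thus $s_j^2$ is a constant multiple of $b_j^\theta$. For $0\le i<l$, let $a_{j,i}$ be the largest integer power of $t$ not exceeding $b_j^{(1-\theta)(1-2^{-i})}$. Choose $J_0$ such that, for $j\ge J_0$,

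$$
n_j\ge1,\qquad s_j\le1,\qquad \sqrt{b_j}\le\varepsilon s_j/2,\qquad a_{j,1}\le\min\{\beta,\tfrac16\}.
$$

For these $j$ we have $1=a_{j,0}\ge a_{j,1}\ge\dots\ge a_{j,l-1}$ and

$$
n_ja_{j,l-1}\le\beta,\qquad b_j\,a_{j,i-1}/a_{j,i}^2\le t^{-2}b_j^\theta\quad(1\le i<l). \tag{25}
$$

Form $\{\pi_i\}$ by listing $n_j$ copies of $s_j$ for each multiple $j\ge J_0$ of $l$, in increasing order of $j$. Since $n_js_j^2\gtrsim b_j^q$ and $b_j$ is monotone, $\sum\pi_i^2=\infty$. Take $W$ from Lemma 7 and let

$$
X=(u,v,w),\qquad F(X)=\tfrac12(u^2-v^2)+8W(w).
$$

*(2) Ascents.* For a multiple $j$ of $l$, call $x_k$ *ready for stage $j$* if

$$
j_k=j,\qquad H_k=0,\qquad v=0,\qquad |u|=\varepsilon s_j.
$$

An ascent starts at such a point with $w=w^0$. It uses the chain of Lemma 7 with $\chi=\varepsilon/16$, starting at the first index listed for $j$. It consists of stages $j,j+l,\dots$ and ends with the stage in which $w^1$ is reached. Each stage moves $w$ along the links listed for it.

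At every iteration of stage $j$, the moves below maintain

$$
v=0,\qquad \varepsilon s_j/2\le|u|\le s_j,\qquad 0\le c(x_k)\le b_j. \tag{26}
$$

The chain satisfies $8\|\nabla W(w)\|\le\varepsilon s_j/2\le|u|$ during the stage. Hence $|u|\le\|G_k\|\le2|u|$. Write $a_i=a_{j,i}$.

For $1\le i<l$, a *short move of size $a_i$* is the overshooting move with

$$
\kappa=\frac{(1-\eta a_i)R_k-(1-a_i)h_k}{a_i^2}>0. \tag{27}
$$

The function $\alpha\mapsto(1-\alpha)h_k+\alpha^2\kappa-(1-\eta\alpha)R_k$ is strictly convex, nonpositive at $0$ and zero at $a_i$. So (7) rejects every larger step size.

We shall check below that $\kappa\le2t^{-2}b_j^\theta\lesssim s_j^2$. By (20), the correction then has norm $O(s_j^2)$, while $\nabla F(X_k+p)=O(s_j)$. The corrected point therefore raises $F$ by at least $\frac32u^2-O(s_j^3)$, which is positive for large $j$ by (26). Thus $\alpha_k=a_i$ and $h_{k+1}=(1-\eta a_i)R_k$.

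Stage $j$ has three parts.

*Opening.* The first iteration is a relaxation with $R_k=b_j$, because $N_k\ge\varepsilon s_j\ge b_j$. Make a short move of size $a_1$. By (25), $\kappa\le t^{-2}b_j^\theta$. Afterwards the counter is $j+1$, $h=H=(1-\eta a_1)b_j$ and $|u|\ge\varepsilon s_j/2$.

*Cycles.* Perform $n_j$ cycles of $l$ iterations. A cycle starts at an iteration $k$ with

$$
h_k=H_k=:R\in[(1-\beta)b_j,b_j]. \tag{28}
$$

Throughout the cycle the violation will be at least $(1-\eta)R\ge\eta_1b_j$. So no relaxation occurs. Since $h_k$ remains in the memory, $R_{k+i}=R$ for $0\le i<l$.

The first move of the cycle sends $u$ to $-\operatorname{sgn}(u)s_j$ and $w$ to the next point of the chain, with $\kappa=(1-\eta)R$. It satisfies

$$
-G_k^Tp\ge|u|(|u|+s_j)-|u|s_j=u^2,\qquad \|d_k\|\le3s_j+b_j+3\sqrt{b_j}<8s_j.
$$

Hence $\zeta_1\|d_k\|^{\zeta_2}<\eta_1b_j\le h_k$, and (5) fails. The unit step satisfies (7) with equality, so it is accepted.

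The remaining moves are short moves of sizes $a_1,\dots,a_{l-1}$. Before the move of size $a_i$ the violation is $(1-\eta a_{i-1})R$. By (27) and (25),

$$
\kappa\le\frac{(a_i+\eta a_{i-1})R}{a_i^2}\le2t^{-2}b_j^\theta,
$$

as required. The cycle ends with $h_{k+l}=H_{k+l}=(1-\eta a_{l-1})R$ and $|u|\ge2^{1-l}s_j$. Condition (28) persists through all the cycles because

$$
(1-\eta a_1)(1-\eta a_{l-1})^{n_j}\ge1-2\eta\beta\ge1-\beta.
$$

*Closing.* Make contractions until $H=0$ and the counter equals $j+l$. The first contraction is not a relaxation. After $l$ contractions, $H=0$ and the counter lies between $j+1$ and $j+l$. Each further contraction is a relaxation. So at most $2l-1$ contractions are needed.

Let all but the last halve $u$. Before the last one, $|u|\ge2^{3-3l}s_j\ge2\varepsilon s_{j+l}$, so it can set $|u|=\varepsilon s_{j+l}$. The resulting point is ready for stage $j+l$.

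*(3) Descents.* An ascent ends with $H=0$ and $X=(u,0,w^1)$, where $0<|u|\le1$. Let $v_0$ be the power of $2$ in $(|u|/2,|u|]$. With $\kappa=0$, move to $(0,v_0,w^1)$ and then double $v$ until $v=1$. These are flat moves with $-G_k^Tp=\|G_k\|^2$ and $\|p\|\le2\|G_k\|$. Still with $\kappa=0$, make the two moves

$$
(0,1,w^1)\to(3,2,w^{1/2})\to(1,0,w^0).
$$

The three values of $F$ are $\frac{15}2,\frac{13}2,\frac12$, and the two values of $G_k^Tp$ are $-1,-2$. So these moves are flat too.

Now make between $1$ and $l$ contractions, so that the counter becomes a multiple $j$ of $l$. All but the last halve $u$, and the last sets $u=\varepsilon s_j$. This is possible since $2^{1-l}\ge2\varepsilon s_j$. A new ascent begins.

*(4) Admissibility.* Within stage $j$, every move has

$$
-G_k^Tp\ge u^2/2\ge\|G_k\|^2/8,\qquad \|p\|+h_k+3\sqrt\kappa\lesssim s_j\lesssim\|G_k\|.
$$

The other moves also satisfy (19) uniformly. So a single $\Lambda$ serves for the whole construction, independently of the first stage.

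Having fixed $\Lambda$, choose a multiple $J\ge J_0$ of $l$ so large that, in all stages $j\ge J$, we have $\kappa\le1$ and the corrections are rejected. Start at $X=(2^J\varepsilon s_J,0,w^0)$ with $y=z_1=z_2=0$. After $J$ halving contractions the iterate is ready for stage $J$.

The quantities $X_k$, $z_1$, $z_2$ and $c(x_k)$ stay bounded, and hence so do $y$ and the trial points. Lemma 6 gives A3, and no correction is accepted. Thus the run is admissible. It has $f_k=\frac{15}2$ and $f_k=\frac12$ infinitely often. It also has an accumulation point with $X=(1,0,w^0)$, where $\nabla F\ne0$. □

## 5. Choice of the parameters

Theorems 1–5 together give the characterization.

**Theorem 6.** *Fix the parameters of Algorithm A and a tolerance sequence. Consider all admissible runs on all problems (P), in all dimensions.*

(i) *Every run has a KKT accumulation point if and only if $\sum b_j^{1/2}=\infty$.*

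(ii) *The objective values converge in every run if and only if $\sum b_j^q<\infty$.*

(iii) *Every run has only KKT accumulation points if and only if both conditions hold.*

*These statements remain true if the data are restricted to $C^r$ for any finite integer $r\ge2$. For $C^\infty$ data, the objective values always converge, and the property in (iii) is equivalent to $\sum b_j^{1/2}=\infty$.*

**Proof.** Part (i) follows from Theorems 1 and 4, and part (ii) from Theorems 2(i) and 5. In (iii), sufficiency follows from Theorems 2(i) and 3, and necessity from Theorems 4 and 5. Both counterexamples can be taken in $C^r$. For $C^\infty$ data, use Theorems 2(ii), 3 and 4. □

**Corollary 1.** *For $b_j=b_0(j+1)^{-s}$ with $s>0$, the property in Theorem 6(i) holds exactly when $s\le2$, and that in (iii) exactly when $1/q<s\le2$. A tolerance sequence with the property in (iii) exists if and only if*

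$$
\zeta_2<\frac{8(2^l-1)}{3\cdot2^l-4}, \tag{29}
$$

*and then $b_j=b_0/(j+1)^2$ is one.*

**Proof.** The first assertion is immediate. If $q\le\frac12$, the two series conditions are incompatible. If $q>\frac12$, then $s=2$ satisfies both. By (2), $q>\frac12$ is equivalent to (29). □

**Table 1.** Thresholds for the property in Theorem 6(iii).

| $l$ | Upper bound (29) on $\zeta_2$ | $q$ for $\zeta_2=2.2$ | Valid $s$ for $\zeta_2=2.2$ |
|---|---|---|---|
| 2 | $3$ | $19/22$ | $(22/19,\,2]$ |
| 3 | $14/5$ | $37/44$ | $(44/37,\,2]$ |
| 5 | $62/23$ | $145/176$ | $(176/145,\,2]$ |

Only $l=2$ admits this guarantee on the whole range $2<\zeta_2<3$. As $l$ grows, the bound (29) decreases to $8/3$.

The implementation in [15] uses $l=5$, $\zeta_2=2.2$ and $s=1$. For these values, Theorem 5 gives an admissible run with a non-KKT accumulation point. Replacing $b_0/(j+1)$ by $b_0/(j+1)^{3/2}$ makes every accumulation point of every admissible run a KKT point. We have not studied the effect of this change on iteration counts.
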